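# A GEODESIC DISTANCE DETERMINES ROTARY KERNEL EXTRAPOLATION UP TO POLYNOMIAL FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Once a query and a key are fixed, a rotary head scores their offset with a sum of $R$ exponentials. We ask how large such a kernel can become up to a test length $N$, relative to its size on the $L$ training offsets. For every set of $R<L$ frequencies and every $N\ge L+L/R^2$, we determine this amplification up to a factor that is polynomial in $R$ and independent of $L$, $N$ and the gaps. It is $L/(N^2D_N)$, where $D_N$ is the distance from the centre of the unit disk to its boundary in a metric built from the frequencies. For smaller $N$ the amplification is at most polynomial in $R$. The same quantity gives the minimax error under Gaussian noise when the coefficients are unrestricted. Among spectra with gaps at least $1/B$, where $B\ge L$, an equispaced comb is the worst at every test length, again up to a polynomial in $R$, and we compute its exponent. For RoPE's geometric spectrum, when $B/L$ and the window are large enough, the logarithm of the amplification is approximately quadratic in $\log(N/L)$ for $2L\le N\le B$. All results concern fixed kernels, not trained networks.

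## 1 INTRODUCTION

Rotary position encoding (RoPE; Su et al., 2024) makes an attention logit an exponential sum in the offset between two tokens. Training sees only $L$ values of this sum. Anonymous (2026) showed that the gaps between its frequencies control what those values determine, and proved two bounds. If every gap is at least $1/B$ and $B<L-1$, the window determines the kernel stably at all offsets. If some gap $\varepsilon$ is well below $1/L$, the worst-case error near offset $1/(2\varepsilon)$ is inflated by at least a constant times $1/(\varepsilon L)$.

These bounds do not meet. The first never applies to standard RoPE, and the second uses two frequencies and one offset. They leave the basic question open: *given the whole frequency list and a test length, how much can a small error on the window be amplified?*

We answer it up to a polynomial in the number of frequencies. A window of length $L$ can accommodate about $L$ frequencies per unit length of the circle. We spread the frequencies out until their density nowhere exceeds $L$, and record the displacement in a potential $v$ on the unit disk. This potential makes travel cheap near crowded frequencies, and a longer test length makes travel cheap in the interior. The amplification is governed by the cheapest route from the centre to the boundary.

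**Scope.** We study one fixed kernel with $R<L$ distinct frequencies, counting signs, and unrestricted coefficients. The amplification is a maximum over all offsets below the test length. We make no claim about gradient descent or language-model loss, and we report no experiments.

**Contributions.**

- **A two-sided law for every spectrum.** For $N\ge L+L/R^2$, one distance determines the amplification up to a polynomial in $R$, with no hypothesis on gaps or clusters (Theorem 1). It also determines the Gaussian minimax error (Corollary 1).
- **The worst spectrum at every test length.** For gaps at least $1/B$ with $B\ge L$, the comb of spacing $1/B$ is extremal up to a polynomial in $R$. Its exponent is an explicit function of $R,L,B,N$ (Theorem 2).
- **The growth law of RoPE.** For geometric spectra with large $B/L$ and a long enough window, we evaluate the exponent on $2L\le N\le B$ with explicit error terms (Theorem 3).

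## 2 RELATED WORK

**Why rotary kernels extrapolate badly.** Liu et al. (2024) single out the planes whose period exceeds the window. Anonymous (2026) replaces periods by gaps, using the large sieve (Montgomery & Vaughan, 1974; Moitra, 2015) and a two-point argument. We keep that paper's fixed-kernel model and replace its two one-sided bounds by matching ones.

**Conditioning of Fourier matrices.** For separated clusters of at most $k$ frequencies with minimal gap $1/B$, the smallest singular value of the window matrix is at least of order $\sqrt L\,(cL/B)^{k-1}$ (Li & Liao, 2021; Batenkov & Goldman, 2021; Chen et al., 2026). For square matrices, Shah & Urschel (2026) find the exact worst-case exponential rate at a given gap and show that equispaced nodes attain it. They also express the rate through logarithmic potentials when the nodes approximate a regular measure. These results control coefficients, so they do not distinguish one test length from another.

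**Growth outside an interval.** The Turán–Nazarov inequality (Nazarov, 1994) and the inequalities of Erdélyi (2017) hold uniformly over frequencies. The closest recent result is due to Zhang (2026): a sum $g$ of $k$ exponentials with real frequencies satisfies $|g(x)|\le Ck\,e^{4k\operatorname{arcosh}x}\|g\|_{L^2[-1,1]}$ for $x\ge1$. The exponent is optimal up to a constant factor in the worst case, but it does not depend on the spectrum. To our knowledge, no earlier result gives matching bounds, up to a polynomial in $R$, for each spectrum at each finite test length.

**Tools we borrow.** The spreading operation is partial balayage (Gustafsson & Sakai, 1994), a form of equilibrium in an external field (Saff & Totik, 1997). Turning such measures into small polynomials with prescribed zeros follows the tradition of Halász (1983), Totik & Varjú (2007) and Totik (2012). Our upper bound combines the contour integrals used for the Kreiss matrix theorem (LeVeque & Trefethen, 1984) with a $\bar\partial$ cutoff of the kind used in corona problems (Hörmander, 1967). Our lower bound differentiates an identity to combine two divisibility conditions, as in the polynomial $abc$ theorem (Stothers, 1981). Lemma 5 uses Baernstein's rearrangement method (Baernstein & Taylor, 1976), and Lemma 6 is a circular version of the representation of Buyarov & Rakhmanov (1999).

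## 3 ROTARY KERNELS, CROWDING AND DISTANCE

**Rotary kernels.** Write $e(x)=e^{2\pi ix}$ and $\mathbb T=\mathbb R/\mathbb Z$. A *node set* is a set $\Xi\subset\mathbb T$ of $R$ points, and throughout $1\le R<L$. Its *kernels* are the sums $p(\Delta)=\sum_{\xi\in\Xi}a_\xi e(\xi\Delta)$. A rotary head with frequencies $f_j$ has the nodes $\pm f_j$. The *slowest beat* is the reciprocal of the smallest circular gap between nodes.

Let $W_L=\{0,\dots,L-1\}$, and let $\|p\|_W$ be the Euclidean norm of $p$ on $W_L$. For an integer $N>L$, the *amplification* is

$$\mathcal A_N(\Xi)=\sqrt L\,\max_{0\le\Delta<N}\ \sup_{p\ne0}\frac{|p(\Delta)|}{\|p\|_W}.$$

It compares the largest value below the test length with the root mean square on the window, and it is at least $1$. We allow complex coefficients. If $\Xi=-\Xi$, real kernels give the same value: rotate $p$ so that $p(\Delta)>0$ and take its real part.

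**Crowding.** For a signed measure $\tau$ on $\mathbb T$, put $U^\tau(z)=-\int\log|z-e(x)|\,d\tau(x)$. Let $\nu=\sum_{\xi\in\Xi}\delta_\xi$. There is a unique density $0\le\mu\le L$ of mass $R$ such that $U^{\nu-\mu}$ equals its minimum over the circle throughout the support of $L-\mu$ (Lemma 1). It is found by minimising a convex quadratic energy. The *crowding potential* is

$$v=U^{\nu-\mu}-\min_{|z|=1}U^{\nu-\mu}.$$

It is nonnegative and harmonic in the open disk, and infinite at the points $e(\xi)$. On the circle it vanishes wherever the spread density leaves room to spare.

**Distance.** Define

$$D_N=\inf_\gamma\int_\gamma |z|^{N-L-1}e^{-v(z)}\,|dz|,\qquad \Theta_N=\frac{L}{N^2D_N},$$

where $\gamma$ ranges over rectifiable paths in the closed disk from $0$ to the unit circle.

## 4 THEORY: WHAT THE WINDOW DETERMINES AT EACH TEST LENGTH

The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, are absolute. Appendix A lists the notation and Appendix B contains the proofs.

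**Theorem 1** (The distance determines the amplification)**.** *Let $\Xi$ be any set of $R<L$ nodes. If $N\ge L+L/R^2$, then*

$$cR^{-3}\,\Theta_N\ \le\ \mathcal A_N(\Xi)\ \le\ CR^{9}\,\Theta_N.$$

*If $L<N<L+L/R^2$, then $1\le\mathcal A_N(\Xi)\le CR^6$.*

In the first range, therefore, amplification polynomial in $R$ is *equivalent* to $\Theta_N$ being at most polynomial in $R$. The loss does not depend on $L$, $N$ or the gaps, so for fixed $R$ the theorem gives the exact order in all of them. Both bounds come with certificates. A cheap path proves instability, and a ring around the origin that is expensive to cross proves stability.

**Corollary 1** (Minimax error)**.** *Let $\Xi=-\Xi$ have $R<L$ nodes. Observe a real kernel on $W_L$ with independent $\mathcal N(0,\sigma^2)$ noise. Then*

$$\frac{\sigma\mathcal A_N}{4\sqrt L}\ \le\ \inf_{\hat p}\sup_p\ \mathbb E\max_{0\le\Delta<N}|\hat p(\Delta)-p(\Delta)|\ \le\ \frac{\sigma\sqrt R\,\mathcal A_N}{\sqrt L},$$

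*where the supremum is over all real kernels. Least squares satisfies the upper bound.*

**From the distance to the slowest beat.** Suppose we know only that the gaps are at least $1/B$. The *comb* consists of $R$ nodes of spacing $1/B$, placed symmetrically about $0$. For $R<L\le B$ put

$$\gamma=\frac{\pi R}{2B},\qquad\theta_L=\frac{\pi L}{2B},\qquad\theta_N=\frac{\pi\min\{2N-L,B\}}{2B},$$

$$\Phi_N=\frac{2B}{\pi}\int_{\theta_L}^{\theta_N}\operatorname{arsinh}\frac{\sin\gamma\,\cos\theta}{\sqrt{\sin^2\theta-\sin^2\theta_L}}\,d\theta-\frac B\pi\int_{\theta_L}^{\pi/2}\log\Big(1-\frac{\sin^2\gamma}{\sin^2\theta}\Big)d\theta .$$

**Theorem 2** (The comb is worst at every test length)**.** *Let $R<L\le B$ and $N>L$, and put $Y_N=e^{\Phi_N}L/\min\{N,B\}$. Every set $\Xi$ of $R$ nodes with gaps at least $1/B$ satisfies*

$$\mathcal A_N(\Xi)\le CR^9\,Y_N,\qquad\text{while}\qquad\mathcal A_N(\mathrm{comb})\ge cR^{-9}\,Y_N .$$

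*Moreover,*

$$\Phi_N=R\operatorname{arcosh}\frac{\sin\theta_N}{\sin\theta_L}+O\Big(1+\frac{R^2}{L}\Big).\tag{1}$$

This one formula contains both regimes of Anonymous (2026), up to its polynomial factors.

- At $B=L$ we have $Y_N=1$. Every spectrum with slowest beat at most $L$ therefore has amplification at most $CR^9$ at all offsets. The earlier bound $\sqrt{RL/(L-1-B)}$ diverges as $B$ approaches $L-1$.
- For $R=2$ we have $Y_N\asymp\min\{N,B\}/L$. This gives the factor $1/(\varepsilon L)$ at the half beat, with a matching upper bound and its value at every other test length.
- For $R^2\le L$ and $B\to\infty$, equation 1 becomes the Chebyshev exponent $R\operatorname{arcosh}(2N/L-1)+O(1)$. For finite $B$, the exponent bends away from this curve and stops growing at $N=(L+B)/2$.

**Consequence for RoPE.** The slowest beat alone describes a geometric spectrum poorly, because its gaps range over many scales. Theorem 1 uses all of them. Let $f_j=b^{-(j-1)/M}/2\pi$ for $1\le j\le M$, let $\Xi=\{\pm f_j\}$, and put $h=(\log b)/M$. When $h\le1$, the slowest beat satisfies $B\asymp b/h$.

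**Theorem 3** (Growth law for geometric spectra)**.** *There is an absolute constant $\lambda_0$ with the following property. Suppose that $2M<L$ and $h\le1$, and that $\lambda=\log(B/L)$ satisfies $\lambda\ge\lambda_0$ and $hL\ge\lambda^2$. For $2L\le N\le B$, with $\tau=\operatorname{arcosh}(2N/L-1)$,*

$$\log\mathcal A_N=\frac{\tau}{h}\Big(2\lambda+2\log\lambda-\tau+O(1)\Big)+O(\log B).$$

The hypotheses hold, for example, when $\lambda$ is large, $b$ is large in terms of $\lambda$, and $M\to\infty$. The last error term is then negligible.

At moderate test lengths, RoPE thus extrapolates like a polynomial of degree about $2(\lambda+\log\lambda)/h$. Near the half beat, the logarithm of its amplification is about $\lambda^2/h$. The closest pair alone accounts for only $\lambda$.

## 5 DISCUSSION AND CONCLUSION

**What changes.** The smallest gap gives a sufficient condition for stability, and a close pair gives an example of instability. The distance $D_N$ gives a condition that is both necessary and sufficient, up to polynomial factors, and it depends on the test length.

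**Limitations.** We have not optimised the powers of $R$, and they are too large to give tight numerical predictions for a given head. When $B$ is comfortably below $L$, the large sieve has the better dependence on $R$. The law concerns the maximum over offsets below $N$. The value at one offset can be much smaller, since a comb with integer $B$ repeats its window up to sign. We do not treat the cap on the coefficients that the lower bound of Anonymous (2026) allows. The kernels that attain our bounds may have large coefficients, and training need not produce them.

**Conclusion.** For a fixed kernel with $R<L$ nodes, worst-case extrapolation reduces, up to a polynomial in $R$, to spreading the nodes to density $L$ and finding a shortest path. Carrying out this reduction identifies the worst spectrum with a given slowest beat and the growth law of geometric spectra.

## A NOTATION

| symbol | meaning |
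|---|---|
| $L$, $N$, $d=N-L$ | training length, test length, their difference |
| $Z$, $\Pi$ | the points $e(\xi)$, $\xi\in\Xi$; the monic polynomial with these zeros |
| $\mathcal Q$ | polynomials of degree at most $L$ that vanish on $Z$ |
| $\lVert Q\rVert_\infty$, $\lVert Q\rVert_2$ | norms on the unit circle, with normalised measure |
| $v_\nu$ | crowding potential of a measure $\nu$ |
| $\rho(z)$ | the weight $\lvert z\rvert^{d-1}e^{-v(z)}$ |
| $z=e^{-2t+2i\theta}$ | coordinates on the disk; $\theta=\pi x$ on $\mathbb T$ |
| $P_t$ | Poisson integral at radius $e^{-2t}$ |

## B PROOFS

Conjugating a kernel does not change its modulus, so we may write kernels as $p(n)=\sum_{w\in Z}a_ww^{-n}$. Lebesgue measure on $\mathbb T$ has potential $-\log^+|z|$.

### B.1 The crowding potential

**Lemma 1** (Existence and comparison)**.** *Let $\nu\ge0$ have mass $R<L$ and be either a node measure or a bounded density.*

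*(i) A density $\mu$ as in Section 3 exists.*

*(ii) Let $v'=\mathrm{const}+U^{\nu-\mu'}$, where $\mu'\le L$ is a bounded real density of mass $R$. If $v'\ge0$ on the circle, then $v\le v'$. If also $v'=0$ on $\operatorname{supp}(L-\mu')$, then $v=v'$. In particular $\mu$ is unique.*

*(iii) In the disk $v=\operatorname{Re}V$, with $V$ holomorphic and $|V'(z)|\le2R/(1-|z|)$. With $r=|z|$, we have $-\partial_tv=2r\partial_rv=P_t[\nu-\mu]$.*

*(iv) For a node measure, $|Q|\le\|Q\|_\infty e^{-v}$ on the closed disk for every $Q\in\mathcal Q$.*

*Proof.* (i) Minimise $\int U^\mu d\mu-2\int U^\nu d\mu$ over densities $0\le\mu\le L$ of mass $R$. This set is weakly compact in $L^2(\mathbb T)$. The functional is weakly continuous because the logarithmic kernel is square integrable.

Put $u=U^{\nu-\mu}$ for a minimiser $\mu$. The first variation gives a constant $c_0$ with $u\ge c_0$ almost everywhere on $\{\mu>0\}$ and $u\le c_0$ almost everywhere on $\{\mu<L\}$. The function $u$ is continuous from the Riemann sphere to $(-\infty,\infty]$. The open set $\{u<c_0\}$ carries no mass of $\mu$, so it is not the whole sphere and $u$ is superharmonic on it. By the minimum principle it is empty. Hence $u\ge c_0$ everywhere, with equality on $K=\operatorname{supp}(L-\mu)$. This set is nonempty because $R<L$.

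(ii) The function $v-v'=\mathrm{const}+U^{\mu'-\mu}$ is continuous on the sphere. It is subharmonic off $K$, where $\mu=L\ge\mu'$, and nonpositive on $K$. The maximum principle gives $v\le v'$. For equality, exchange the roles of $v$ and $v'$.

(iii) We have $V'(z)=\int(e(x)-z)^{-1}d(\nu-\mu)$. For $|w|=1$, the quantity $1+2\operatorname{Re}\frac z{w-z}$ is the Poisson kernel.

(iv) The function $\log|Q|-L\log^+|z|+v$ equals $\log|Q/\Pi|+U^{L-\mu}+\mathrm{const}$. It is subharmonic on the sphere off $K$, and at most $\log\|Q\|_\infty$ on $K$. Apply the maximum principle. □

**Lemma 2** (Near-extremal polynomials)**.** *For each $|z|<1$ there is $Q\in\mathcal Q$ of degree $L$, with all its zeros on the circle, such that $|Q(z)|\ge cR^{-1}\|Q\|_\infty e^{-v(z)}$.*

*Proof.* Let $\eta=L-\mu$ and $Y(x)=\int_0^x\eta$. For $s\in[0,1)$, the jumps of $\lfloor Y+s\rfloor$ form a measure $\eta_s$ on $\mathbb T$ with $L-R$ unit atoms, and $\int_0^1\eta_s\,ds=\eta$. Let $Q_s$ be monic with zero measure $\nu+\eta_s$. In the disk,

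$$\log|Q_s|=-v-c_0+E_s,\qquad E_s=U^{\eta-\eta_s},\qquad\int_0^1E_s\,ds=0,$$

where $c_0=\min U^{\nu-\mu}$.

We claim that $E_s\le\log(CR)$ on the circle of radius $r=e^{-1/L}$. By rotation it suffices to treat the point $r$. Put $k(x)=\log|r-e(x)|$ and $\phi(y)=y-\lfloor y\rfloor-\frac12$. Integration by parts gives

$$E_s(r)=\int_{-1/2}^{1/2}\phi(Y+s)\,k'\,dx.$$

Let $a=R/(2L)$. The range $|x|\le a$ contributes at most $k(a)-k(0)\le\log(CR)$.

On the remaining range, insert $1=(Y'+\mu)/L$ and use $|k'|\le C/|x|$ and $|k''|\le C/x^2$. The term with $\mu$ is at most $CR/(La)\le C$. In the other term, $\phi(Y+s)Y'$ is the derivative of a function bounded by an absolute constant. One more integration by parts bounds this term by $C/(La)\le C$. The claim follows.

The maximum principle for $Q_s/z^L$ outside the circle of radius $r$, together with $v\ge0$, gives $\|Q_s\|_\infty\le CRe^{-c_0}$. For the given $z$, choose $s$ with $E_s(z)\ge0$. □

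We use the following theorem of Halász (1983; see also Totik, 2012): for each $m\ge1$ there is a polynomial $T$ of degree at most $m$ with $T(0)=1$, $T(1)=0$ and $\|T\|_\infty\le e^{2/m}$.

**Lemma 3** (Values in and next to a window)**.** *Let $q$ be a sum of $k$ exponentials with real frequencies. Then $|q(j)|\le Ck\,n^{-1/2}\|q\|_{W_n}$ for all $j\in W_n$. If $n\ge k^2$, this also holds for $j=-1$ and $j=n$. Moreover, for a node measure, $v(0)\le4R^2/L$.*

*Proof.* Write $q(j)=\sum_w a_ww^{-j}$ and suppose $n\ge k$. Take $m=\lfloor n/k\rfloor$ and $Q(z)=\prod_wT(z/w)=\sum_iQ_iz^i$. Then $Q_0=1$, $\deg Q\le n$ and $\|Q\|_\infty\le e^{4k^2/n}$. With $k=R$ and $n=L$, Lemma 1(iv) at $z=0$ gives the last assertion.

If $n\ge k^2$, Parseval's identity gives $\sum_{i\ge1}|Q_i|^2\le Ck^2/n$. Since $\sum_iQ_iq(n-i)=0$, Cauchy–Schwarz gives the bound at $j=n$. Reflection gives it at $j=-1$.

For $j\in W_n$, apply these cases to the longer of the two parts of $W_n$ on either side of $j$. If that part has fewer than $k^2$ points, then $n\le3k^2$, and $|q(j)|\le\|q\|_{W_n}$ suffices. □

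### B.2 Proof of Theorem 1

**Step 1: the upper bound.** We show that, for every $d\ge1$ and $0\le n<d$,

$$|p(L+n)|\le\frac{CR^4\sqrt L}{d^2D_N}\,\|p\|_W.\tag{2}$$

Normalise $\|p\|_W=1$. Consider the rational function

$$F(z)=\sum_{n\ge0}p(L+n)z^n=\sum_{w\in Z}\frac{a_ww^{-L}}{1-z/w}.$$

Let $p_W(z)=\sum_{n<L}p(n)z^n$ and $Q\in\mathcal Q$. Both $F$ and $p_W+z^LF=\sum_{n\ge0}p(n)z^n$ vanish at infinity and have at most simple poles, all in $Z$. So $QF$ and $Qp_W+z^LQF$ are polynomials of degree below $L$. The coefficients of $QF$ are therefore those of $-Qp_W$ in degrees at least $L$, and $\|QF\|_2\le\|Q\|_\infty$.

Choose $Q$ by Lemma 2. It satisfies $|Q(1/\bar z)|=|z|^{-L}|Q(z)|$, so Cauchy–Schwarz gives, for $0<|z|<1$,

$$|F(z)|\le CR\sqrt L\,e^{v(z)},\qquad|F(1/\bar z)|\le CR\sqrt L\,|z|\,e^{v(z)}.\tag{3}$$

Let $D(z)$ be the distance from $0$ to $z$ in the metric $\rho\,|dz|$. It is Lipschitz on the closed disk, with $|\nabla D|\le\rho$ almost everywhere, and $D\ge D_N$ on the circle.

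Put $\delta=4R/d$ and suppose $\operatorname{dist}(z,Z)\ge\delta$. For $0\le s\le1$ and $w\in Z$ we have $|sz-w|\ge|z-w|/2$. The Poisson kernel at $\zeta$ is at most $2/|\zeta-w|$. Lemma 1(iii) therefore gives $r\partial_rv\le2R/\delta=d/2$ along the segment from $0$ to $z$. Hence $\rho(sz)\le s^{d/2-1}\rho(z)$, and

$$D(z)\le2\rho(z)/d\qquad\text{when }\operatorname{dist}(z,Z)\ge\delta.\tag{4}$$

Define on the closed disk

$$\chi(z)=\min\Big\{1,\frac{D(z)}{D_N}\Big\}\cdot\min\Big\{1,\Big(2-\frac{\operatorname{dist}(z,Z)}\delta\Big)_+\Big\},$$

and extend it by $\chi(1/\bar z)=\chi(z)$. This function is Lipschitz, equals $1$ on $Z$, and is $O(|z|^d)$ at $0$. In the disk it is supported within $2\delta$ of $Z$, and equation 4 gives $|\nabla\chi|\le2\rho/D_N$.

The number $p(L+n)$ is minus the sum of the residues of $Fz^{-n-1}$ on $Z$. Apply Stokes' theorem to $\chi Fz^{-n-1}$. The boundary terms at $0$ and $\infty$ vanish, so

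$$p(L+n)=\frac1\pi\iint_{\mathbb C}F(z)\,z^{-n-1}\,\bar\partial\chi\,dA .$$

By equation 3, the integrand in the disk has modulus at most $CR\sqrt L/(D_N|z|)$. After the substitution $z\mapsto1/\bar z$, the exterior integrand satisfies the same bound.

The integral of $1/|z|$ over the part of the disk within $2\delta$ of $Z$ is at most $CR\delta^2$. Indeed, if $\delta\le1/4$ then $|z|\ge1/2$ there, and otherwise the integral over the whole disk is $2\pi\le C\delta^2$. This proves equation 2.

**Step 2: the lower bound.** Put $A=\mathcal A_N/\sqrt L\ge L^{-1/2}$. There is a vector $(c_k)_{k<L}$ of norm at most $A$ such that $p(N-1)=\sum_kc_kp(k)$ for every kernel. The polynomial

$$\psi(z)=1-\sum_{k<L}c_kz^{N-1-k}$$

vanishes on $Z$ and equals $1+O(z^d)$ at the origin. We first show that

$$|\psi|\le Xe^{-v}\quad\text{on the circle},\qquad X=CR^2\mathcal A_NN/L.\tag{5}$$

Fix $|z|=1$. Let $g(n)=z^{-n}-p(n)$, where $p$ is the kernel closest to $z^{-n}$ on the slightly longer window $W_{L+1}$. Write $\|g\|$ for the norm on that window.

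By orthogonality, $Q(\zeta)=\sum_{n=0}^Lg(n)\zeta^n$ lies in $\mathcal Q$ and satisfies $Q(z)=\|g\|^2$. Also $\|Q\|_\infty\le\sqrt{L+1}\,\|g\|$. Lemma 1(iv) therefore gives

$$\|g\|\le\sqrt{L+1}\,e^{-v(z)}.\tag{6}$$

The sequence $q(n)=g(n+1)-z^{-1}g(n)$ is a kernel of $\Xi$, because the term $z^{-n}$ cancels. On $W_{L+1}$, the sequence $g$ is orthogonal to both $q$ and $q(\cdot-1)$. So only boundary terms survive in

$$\|q\|_W^2=\sum_{n<L}\big(g(n+1)-z^{-1}g(n)\big)\overline{q(n)}=z^{-1}g(L)\overline{q(L)}-g(0)\overline{q(-1)}.$$

If $L\ge R^2$, Lemma 3 applied to $g$ and to $q$ gives $\|q\|_W\le CR^2\|g\|/L$. If $L<R^2$, the same bound follows from $\|q\|_W\le2\|g\|$. Summing the recurrence for $g$ gives

$$|g(N-1)|\le|g(0)|+NA\|q\|_W\le CR^2A\,(N/L)\,\|g\|.$$

Finally, $|\psi(z)|=|g(N-1)-\sum_kc_kg(k)|\le|g(N-1)|+A\|g\|$. Together with equation 6, this proves equation 5.

The function $\log|\psi|+v=\log|\psi/\Pi|-U^\mu+\mathrm{const}$ is subharmonic in the disk and continuous into $[-\infty,\infty)$ on its closure. So $H=\psi e^V$ satisfies $|H|\le X$ throughout the disk.

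On $|z|=1-\frac1{2N}$, Cauchy's estimate and Lemma 1(iii) give $|\psi'e^V|=|H'-V'H|\le CRNX$. Since $\psi'$ is divisible by $z^{d-1}$, the maximum principle for $z^{1-d}\psi'e^V$ gives

$$|\psi'(z)|\le CRNX\,\rho(z)\qquad\text{for }|z|\le1-\tfrac1{2N}.$$

Take a path from $0$ to the circle with weighted length $\Lambda$, and stop it when it first reaches radius $1-\frac1{2N}$. It has crossed the annulus $1-\frac1N\le|z|\le1-\frac1{2N}$, so it contains a point $z_1$ of that annulus with $\rho(z_1)\le2N\Lambda$. Thus $e^{-v(z_1)}\le CN\Lambda$. Integrating $\psi'$ along the path up to $z_1$,

$$1=\psi(0)\le Xe^{-v(z_1)}+CRNX\Lambda\le CRNX\Lambda .$$

Taking the infimum over paths gives $\mathcal A_N\ge cR^{-3}\Theta_N$.

**Step 3: the two ranges.** If $d\ge L/R^2$, then $N\le2R^2d$. By equation 2, the offsets outside the window contribute at most $CR^8\Theta_N$ to $\mathcal A_N$. Applying this to a single exponential gives $1\le CR^8\Theta_N$. By Lemma 3, the offsets inside the window contribute at most $CR\le CR^9\Theta_N$.

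If $d<L/R^2$, put $d_0=\lceil L/R^2\rceil\le2L/R^2$. Harnack's inequality and Lemma 3 give $v(z)\le8R^2/(L(1-|z|))$. Hence $v\le64$ on the annulus $\frac1{4d_0}\le1-|z|\le\frac1{2d_0}$, and $D_{L+d_0}\ge c/d_0$. Equation 2 and Lemma 3 now give $\mathcal A_N\le\mathcal A_{L+d_0}\le CR^6$. □

**Proof of Corollary 1.** Least squares has $\mathbb E\|\hat p-p\|_W^2=\sigma^2R$, which gives the upper bound.

For the lower bound, choose a real kernel $p$ and an offset $\Delta<N$ with $\|p\|_W=\sigma$ and $|p(\Delta)|=\sigma\mathcal A_N/\sqrt L$. The observation laws under $0$ and $p$ have Kullback–Leibler divergence $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The two risks of any estimator at $\Delta$ therefore sum to at least $|p(\Delta)|/2$. □

### B.3 Evaluating the distance

Let $S$ denote averaging over rotations by $x\in[-\frac1{2B},\frac1{2B}]$, acting on measures and on functions.

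**Lemma 4** (Smoothing the nodes)**.** *Suppose the gaps are at least $1/B$, with $B\ge L$. Then $S\nu\le B$, and on the closed disk*

$$v_\nu(z)=v_{S\nu}(z)+\log^+\frac1{B\operatorname{dist}(z,Z)}+O(1).$$

*Proof.* The averaging arcs have disjoint interiors, so $S\nu\le B$. With $s=|z-e(x)|$,

$$U^{\delta_x-S\delta_x}(z)=\log^+\frac1{Bs}+O\big(\min\{1,(Bs)^{-2}\}\big).\tag{7}$$

For $Bs\ge10$ this is Taylor's formula, in which the linear term averages to zero. For $Bs<10$, the average of $\log(B|z-e(y)|)$ over the arc is $O(1)$.

Summing equation 7 over the separated nodes shows that $u=U^{\nu-S\nu}$ equals $\log^+(1/(B\operatorname{dist}(z,Z)))+O(1)$. Integrating equation 7 against $\mu\le L$ gives $U^{\mu-S\mu}=O(L/B)=O(1)$.

The function $v_{S\nu}+u+C$ is nonnegative, so Lemma 1(ii) gives $v_\nu\le v_{S\nu}+u+C$. The same lemma gives $v_{S\nu}\le Sv_\nu=v_\nu-u+U^{\mu-S\mu}$. □

Call a function on $\mathbb T$ *symmetric decreasing* if it is even and nonincreasing in $|x|\in[0,\frac12]$. Let $f^*$ denote the symmetric decreasing rearrangement of $f$, and let $I_s$ be the centred arc of length $s$. We use the rearrangement inequality on the circle (Baernstein & Taylor, 1976): $\int f\,P_tg\le\int f^*P_tg^*$ for bounded $f,g\ge0$.

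**Lemma 5** (Concentration increases crowding)**.** *Let $\nu_1,\nu_2\ge0$ be bounded densities of mass $R<L$. Suppose $\nu_1(E)\le\nu_2(I_{|E|})$ for every measurable set $E$. Then $v_{\nu_1}(z)\le v_{\nu_2}(|z|)$ in the disk.*

*Proof.* Write $v_1,v_2$ for the boundary values and $\mu_1,\mu_2$ for the spread densities. Put $J(s)=\int_{I_s}(v_1^*-v_2)$. Suppose $\max J>0$, and let $s$ be the smallest maximiser. Since $v_2\ge0$, and $\mu_1=L$ on $\{v_1>0\}$, we have $0<s\le|\{v_1>0\}|\le R/L<1$.

Choose $E\subset\{v_1>0\}$ of measure $s$ with $\int_Ev_1=\int_{I_s}v_1^*$. The rearrangement inequality gives

$$\int_E(v_1-P_tv_1)-\int_{I_s}(v_2-P_tv_2)\ \ge\ J(s)-\int(v_1^*-v_2)\,P_t\mathbf 1_{I_s}\ \ge\ J(s)\big(1-P_t\mathbf 1_{I_s}(0)\big).$$

The last step holds because $P_t\mathbf 1_{I_s}$ is symmetric decreasing. It is therefore a positive combination of indicators of centred arcs, with total weight $P_t\mathbf 1_{I_s}(0)$.

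Divide by $t$ and let $t\to0$. The right side has a positive limit because $s<1$. By Lemma 1(iii), the left side tends to

$$\big(\nu_1(E)-Ls\big)-\big(\nu_2(I_s)-\mu_2(I_s)\big)\le0,$$

a contradiction. Hence $J\le0$. The Poisson kernel is also a positive combination of such indicators, so $v_{\nu_1}(z)\le P_tv_1^*(0)\le P_tv_2(0)=v_{\nu_2}(|z|)$. □

For $0<\alpha<\pi/2$, the arc $\{\alpha\le|\theta|\le\pi/2\}$ has capacity $\cos\alpha$. Its equilibrium density with respect to $dx$ is $\omega_\alpha=|\sin\theta|/\sqrt{\sin^2\theta-\sin^2\alpha}$. Its Green function with pole at infinity is $G_\alpha=-U^{\omega_\alpha}-\log\cos\alpha$, and

$$G_\alpha(e^{-2t})=\operatorname{arcosh}\frac{\cosh t}{\cos\alpha}-t .$$

These classical formulas can be checked from $G_\alpha=\operatorname{Re}\operatorname{arcosh}(\cosh(t-i\theta)/\cos\alpha)-t$ in the disk.

**Lemma 6** (Symmetric decreasing densities)**.** *Let $\nu\ge0$ be a bounded symmetric decreasing density of mass $R<L$. Put*

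$$\ell(\alpha)=\frac1\pi\int_{-\alpha}^\alpha\frac{\nu(\theta/\pi)\cos\theta}{\sqrt{\sin^2\alpha-\sin^2\theta}}\,d\theta .$$

*Then $\ell$ is continuous and nonincreasing, with $\ell(\pi/2)=R$. If $\ell(0+)\le L$, then $v_\nu=0$. Otherwise, with $\ell(\alpha_L)=L$, the function $\Psi(t)=v_\nu(e^{-2t})$ satisfies*

$$\Psi(t)=\int_0^{\alpha_L}G_\alpha(e^{-2t})\,(-d\ell(\alpha))=\int_0^{\alpha_L}\frac{(\ell(\alpha)-L)\cosh t\,\tan\alpha}{\sqrt{\sinh^2t+\sin^2\alpha}}\,d\alpha.\tag{8}$$

*Proof.* The substitution $\sin\theta=\sin\alpha\sin y$ gives the properties of $\ell$. If $\ell(0+)\le L$, then $\nu\le L$ and we can take $\mu=\nu$.

Otherwise, we use the identity

$$\int_0^{\pi/2}(1-\omega_\alpha)\,(-d\ell(\alpha))=\nu-R.\tag{9}$$

Both sides are linear in $\nu$, so it suffices to check $\nu=\mathbf 1_{|\theta|\le\gamma}$. Then $\ell=1$ for $\alpha\le\gamma$, and $\ell=\frac2\pi\arcsin(\sin\gamma/\sin\alpha)$ for $\alpha\ge\gamma$. The integral

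$$\int_a^{a'}\frac{dy}{y\sqrt{(a'^2-y^2)(y^2-a^2)}}=\frac\pi{2aa'},$$

with $a=\sin\gamma$ and $a'=|\sin\theta|$, shows that $\int\omega_\alpha(-d\ell)=\mathbf 1_{|\theta|>\gamma}$. This proves equation 9.

By equation 9, the function $v'=\int_0^{\alpha_L}G_\alpha(-d\ell)$ equals $\mathrm{const}+U^{\nu-\mu'}$ on the closed disk, where $\mu'=L-\int_{\alpha_L}^{\pi/2}\omega_\alpha(-d\ell)$. The density $\mu'$ is bounded, has mass $R$, and is at most $L$. Also $v'\ge0$, and $v'$ vanishes on $\{|\theta|\ge\alpha_L\}$, which contains the support of $L-\mu'$. Lemma 1(ii) gives $v'=v_\nu$. Integration by parts gives the second formula. □

**Radial integrals.** In the setting of Lemma 6, put

$$\Phi=\min_{t\ge0}\{\Psi(t)+2dt\},\qquad I=\int_0^\infty e^{-\Psi(t)-2dt}\min\{1,Bt\}\,dt .$$

Then

$$c\,e^{-\Phi}\frac{\min\{N,B\}}{N^2}\le I\le CR^2e^{-\Phi}\frac{\min\{N,B\}}{d^2},\qquad\int_0^\infty e^{-\Psi-2dt}dt\le\frac{CR}de^{-\Phi}.\tag{10}$$

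For the lower bound, note that $\Psi$ is nonincreasing by equation 8, and integrate over $[t_*+1/N,\,t_*+2/N]$, where $t_*$ is a minimiser. For the upper bounds, Lemma 1(iii) gives $|\Psi'|\le2R/t$. Hence $\Psi(t)+2dt\ge\Phi+(dt-2R)_+$, and we integrate this inequality.

### B.4 Proof of Theorem 2

Let $\Psi$, $\Phi$ and $I$ belong to the density $\nu^\#=B\,\mathbf 1_{|\theta|\le\gamma}$, which is the smoothed comb.

**Comparing distances.** For any admissible $\Xi$ we have $S\nu(E)\le\min\{R,B|E|\}=\nu^\#(I_{|E|})$. Lemmas 4 and 5 give $e^{-v(z)}\ge c\,e^{-\Psi(t)}\min\{1,Bt\}$. Every path crosses every radius, so $D_N(\Xi)\ge cI$.

For the comb, follow the radius to a node with $|\theta|\le\pi/(2B)$. The function $v_{\nu^\#}$ is harmonic in $(t,\theta)$ and even in $\theta$. Lemma 1(iii) gives $|\partial_tv_{\nu^\#}|\le B$, so the gradient estimate for harmonic functions gives $|\partial_\theta^2v_{\nu^\#}|=|\partial_t^2v_{\nu^\#}|\le CB/t$.

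It follows that $v_{\nu^\#}=\Psi(t)+O(1)$ on this radius for $t\ge1/B$. The bound on $\partial_t$ extends this to $t<1/B$. Lemma 4 now gives $D_N(\mathrm{comb})\le CI$.

**Computing the exponent.** If $B=L$, then $\Phi=\Phi_N=0$. Otherwise, parametrise equation 8 by $y=\pi\ell/(2B)$, so that $\sin\alpha=\sin\gamma/\sin y$:

$$\Psi(t)=\frac{2B}\pi\int_{\theta_L}^{\pi/2}G_{\alpha(y)}(e^{-2t})\,dy.$$

Since $G_\alpha(0)=-\log\cos\alpha$, the limit $\Psi(\infty)$ is the second term of $\Phi_N$, including its sign.

Using $\partial_tG_\alpha(e^{-2t})=\sinh t/\sqrt{\sinh^2t+\sin^2\alpha}-1$ and integrating in $y$, we obtain

$$-\Psi'(t)=B-L-\frac{2B}\pi\arcsin\frac{\sinh t\,\cos\theta_L}{\sqrt{\sinh^2t+\sin^2\gamma}}.$$

This decreases from $B-L$ to $0$. Regard $d$ as a real variable. For $2d\ge B-L$, the minimiser defining $\Phi$ is $t=0$. For $0<2d<B-L$, with $\theta=\pi(L+2d)/(2B)$, it is given by

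$$\sinh t=w(\theta):=\frac{\sin\gamma\cos\theta}{\sqrt{\sin^2\theta-\sin^2\theta_L}}.$$

The derivative of $\Phi$ with respect to $d$ is twice this minimiser, and $\Phi\to\Psi(\infty)$ as $d\to0$. Integrating in $d$ gives $\Phi=\Phi_N$.

**Proving equation 1.** Lemmas 3 and 4 give $0\le\Psi(\infty)\le4R^2/L+C$. Next,

$$\sin^2\theta-\sin^2\theta_L=\sin(\theta-\theta_L)\sin(\theta+\theta_L)\ge\sin(\theta-\theta_L)\sin\theta_L\cos\theta .$$

So $w\le CR/\sqrt{Ls}$, where $s=B(\theta-\theta_L)/\pi$. Because $|\operatorname{arsinh}w-w|\le\min\{w,w^3\}$, replacing $\operatorname{arsinh}w$ by $w$ changes $\Phi_N$ by $O(R^2/L)$.

The resulting integral is $\frac{2B}\pi\sin\gamma\,\operatorname{arcosh}(\sin\theta_N/\sin\theta_L)$. Replacing $\frac{2B}\pi\sin\gamma$ by $R$ costs at most $CR^3B^{-2}\log(2B/L)=O(R^2/L)$. This proves equation 1.

**Conclusion.** If $d\ge L/R^2$, the distance bounds and equation 10 give $\Theta_N(\Xi)\le CY_N$ and $\Theta_N(\mathrm{comb})\ge cR^{-6}Y_N$. Apply Theorem 1.

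If $d<L/R^2$, then $R^2<L$ and $\sin\theta_N/\sin\theta_L\le1+2d/L$. Equation 1 gives $\Phi_N=O(1)$, so $Y_N\asymp1$. Apply the second part of Theorem 1. □

### B.5 Proof of Theorem 3

**Reduction to a density.** Put $x_0=1/(2\pi b)\asymp1/(hB)$. The hypotheses make $b\asymp hLe^\lambda$ large. Consider the two densities

$$\nu_1=\frac{\mathbf 1_{x_0\le|x|\le1/2\pi}}{h|x|},\qquad\nu_2=\frac{\mathbf 1_{|x|\le1/2\pi}}{h\max\{|x|,e\,x_0\}}.$$

Both have mass $2M$ and are $O(B)$, and $\nu_2$ is symmetric decreasing.

Each interval $[e^{-h}f_j,f_j]$ has $\nu_1$-mass one. So $S\nu-\nu_1$ has a periodic primitive that is $O(1)$, with Lipschitz constant $O(B)$. Integration by parts bounds its potential by $C\int_0^{1/2}\min\{1,Bx\}\,dx/x=O(\log B)$.

The density $\nu_1-\nu_2$ has mass zero, has size $O(B)$, and is supported on an arc of length $O(x_0)$. The mean oscillation of $\log|z-e(x)|$ over any arc is $O(1)$. So the potential of $\nu_1-\nu_2$ is $O(Bx_0)=O(1/h)$.

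By Lemma 1(ii), two densities of equal mass whose potentials differ by at most $E$ have crowding potentials that differ by at most $2E$. Together with Lemma 4, this gives

$$v(z)=v_{\nu_2}(z)+\log^+\frac1{B\operatorname{dist}(z,Z)}+O(1/h+\log B).$$

Let $\Psi$ and $\Phi$ belong to $\nu_2$. Lemma 5, applied to $\nu_2$ and itself, gives $v_{\nu_2}(z)\le\Psi(t)$. This bounds the length of every path from below, and the radius $\theta=0$ bounds $D_N$ from above. Since $R<L<N\le B$, equation 10 and Theorem 1 give

$$\log\mathcal A_N=\Phi+O(1/h+\log B).\tag{11}$$

**The crowded band.** Put $\alpha_1=\pi e\,x_0\asymp1/(hB)$. For $\alpha\le\alpha_1$ we have $\ell(\alpha)=\pi/(h\alpha_1)$. For $\alpha_1\le\alpha\le1/2$,

$$\ell(\alpha)=\frac2h\int_0^\alpha\frac{\cos\theta\,d\theta}{\max\{\theta,\alpha_1\}\sqrt{\sin^2\alpha-\sin^2\theta}}=\frac{2}{h\sin\alpha}\Big(\log\frac\alpha{\alpha_1}+O(1)\Big).$$

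Indeed, for $\theta\le\alpha/2$ the factor $\cos\theta/\sqrt{\sin^2\alpha-\sin^2\theta}$ equals $(1+O(\theta^2/\alpha^2))/\sin\alpha$. The remaining range contributes $O(1/\alpha)$ to the integral.

For large $\lambda_0$, evaluating $\ell$ at the two endpoints shows that $\lambda/(hL)\le\alpha_L\le3\lambda/(hL)$. In particular $\alpha_L\le3/\lambda$. Consequently

$$k:=\tfrac12hL\alpha_L=\log(\alpha_L/\alpha_1)+O(1)=\lambda+\log\lambda+O(1).$$

**The radial potential.** Write $t=\alpha_L/\sinh u$ with $\operatorname{arsinh}1\le u\le k$, so that $c\alpha_1\le t\le\alpha_L$. The factor multiplying $\ell-L$ in equation 8 is $(1+O(\alpha_L^2))\,\alpha/\sqrt{t^2+\alpha^2}$. Since $k\alpha_L^2=O(1)$,

$$h\Psi(t)=2\int_0^{\alpha_L}\frac{k+\log(\alpha/\alpha_L)}{\sqrt{t^2+\alpha^2}}\,d\alpha-hLt(\cosh u-1)+O(u).$$

Here the range $\alpha<\alpha_1$ contributes an error $O(\alpha_1/t)=O(1)$.

Substituting $\alpha=t\sinh s$ shows that the integral is $ku-u^2/2+O(1)$. Since $2d=L(\cosh\tau-1)$,

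$$h(\Psi(t)+2dt)=H(u)+O(u),\qquad H(u)=2ku-u^2+2k\,\frac{\cosh\tau-\cosh u}{\sinh u}.$$

**Minimisation.** We have $\operatorname{arcosh}3\le\tau\le\lambda+\log4\le k$. Taking $u=\tau$ gives $h\Phi\le2k\tau-\tau^2+C\tau$. For the reverse inequality we cover all $t\ge0$ in four ranges.

- If $\operatorname{arsinh}1\le u\le\tau$, convexity gives $\cosh\tau-\cosh u\ge(\tau-u)\sinh u$. Hence $H(u)\ge2k\tau-\tau^2$.
- If $u=\tau+s\le k$ with $s>0$, the quotient in $H$ is at least $e^{-s}-1$. Using $k\ge\tau+s$ and $s-1+e^{-s}\ge0$,
$$H(u)-(2k\tau-\tau^2)\ \ge\ 2k(s-1+e^{-s})-2\tau s-s^2\ \ge\ s^2-2s-2\tau .$$
This remains at least $-C\tau$ after subtracting the error $O(\tau+s)$.
- If $t<t_0:=\alpha_L/\sinh k$, monotonicity gives $\Psi(t)+2dt\ge\Psi(t_0)$. Since $dt_0\le CB\alpha_1=O(1/h)$, the bound at $t_0$ applies with an extra error $O(1/h)$.
- If $t>\alpha_L$, then $h(\Psi+2dt)\ge2k(\cosh\tau-1)\ge2k\tau$, because $\cosh\tau\ge3$.

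Thus $h\Phi=2k\tau-\tau^2+O(\tau)$. Substituting this and $k=\lambda+\log\lambda+O(1)$ into equation 11 proves the theorem. □
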